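# An elementary proof of the oracle inequality for data-driven aggregation in density estimation on the real line

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main theorem of Brenner Miguel and Johannes [2020], which bounds the risk of aggregated Hermite and Laguerre series density estimators with Bayesian or model selection weights. No concentration inequality is used. The empirical penalty absorbs the diagonal part of the stochastic error sample by sample, and a fourth moment controls the rest. One oracle inequality then yields the parametric, the non-parametric and the maximal risk bounds. It needs a weaker moment condition than the original theorem and has no logarithmic loss for very smooth densities.

*Keywords:* density estimation, Hermite functions, Laguerre functions, aggregation, model selection, oracle inequality.

## 1 Introduction

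This paper concerns the estimation of a square integrable density $f$ on a set $A$ from an i.i.d. sample $X_1,\dots,X_n$. In case **[H]** we take $A=\mathbb R$ and the Hermite basis $(\varphi_j)_{j\ge0}$ of $L^2(A)$. In case **[L]** we take $A=(0,\infty)$ and the Laguerre basis. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(A)$, and $S_k$ for the span of $\varphi_0,\dots,\varphi_{k-1}$. The projection of $f$ onto $S_k$ and its orthogonal series estimator are
$$
f_k:=\sum_{j<k}\theta_j\varphi_j,\quad \theta_j:=\langle f,\varphi_j\rangle,
\qquad
\hat f_k:=\sum_{j<k}\hat\theta_j\varphi_j,\quad \hat\theta_j:=\frac1n\sum_{i=1}^n\varphi_j(X_i).
$$

Comte and Genon-Catalot [2018] choose $k$ by penalised model selection, in the tradition of Barron et al. [1999]. Brenner Miguel and Johannes [2020], hereafter [BJ], average over $k$ instead. Let $a:=2/3$ in case [H] and $a:=-1/2$ in case [L]. For a numerical constant $\Delta>0$ put
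$$
v_f:=1+\mathbb E|X_1|^a,\qquad
\hat v:=1+\frac1n\sum_{i=1}^n|X_i|^a,\qquad
\mathrm{pen}_k:=\frac{\Delta\hat v\sqrt k}{n},\qquad
\Upsilon_k:=-\|\hat f_k\|^2+\mathrm{pen}_k .
$$
Given an integer $M_n\ge1$, the *aggregated estimator* is $\hat f_w:=\sum_{k=1}^{M_n}w_k\hat f_k$. The *model selection weights* and the *Bayesian weights* are, respectively,
$$
w_k:=\mathbb 1_{\{k=\hat k\}}
\qquad\text{and}\qquad
w_k:=\frac{\exp(-\kappa n\Upsilon_k)}{\sum_{l=1}^{M_n}\exp(-\kappa n\Upsilon_l)},
\tag{1.1}
$$
where $\hat k$ minimises $\Upsilon_k$ over $1\le k\le M_n$, and $\kappa\ge1$.

The main result of [BJ], their Theorem 3.3, bounds $\mathbb E\|\hat f_w-f\|^2$. Its proof introduces two cut-off dimensions and estimates the mass of each kind of weight beyond them. It replaces $\hat v$ by $v_f$ on an event of high probability and applies two forms of the concentration inequality of Talagrand [1996]. A further case analysis treats densities with a finite expansion. Johannes and Loizeau [2021] follow the same scheme in circular deconvolution.

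The proof below needs none of these steps. Its starting point is that the variance bound behind the penalty holds pointwise in $x$. It can therefore be averaged over the sample, which produces exactly $\hat v$. This takes care of the diagonal terms of $\|\hat f_k-f_k\|^2$. Because this error increases with $k$, the off-diagonal terms matter only along a geometric sequence of dimensions, and there a fourth moment suffices. The only results we quote are textbook properties of the two bases.

The individual devices have a history. Treating exponential weights by convexity is standard; see Leung and Barron [2006] and, for ordered families, Chernousova et al. [2013]. Our inequality (B.1) is a variant of Lemma A.1 in [BJ], which is due to Johannes et al. [2015]. Splitting a squared error into a diagonal part and a degenerate U-statistic is classical (Hall [1984]). Closest to our use of it is Lerasle [2012], who compares the stochastic error directly with a resampling penalty, by means of exponential inequalities. Baraud [2000] uses moment bounds for model selection in regression, and the fourth moment expansion in Lemma A.2 is found in de Jong [1987]. The Hermite case of Lemma A.1 is known up to its constant (see e.g. Comte and Lacour [2023]). Our contribution is to combine these devices into a direct proof.

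Section 2 fixes the rates to be attained. Section 3 proves the oracle inequality and deduces the risk bounds of [BJ]. The three lemmas it uses are proved in Appendices A and B.

## 2 Minimax theory

Throughout, $C$ denotes an absolute constant whose value may change from line to line. For every $k\ge1$,
$$
\|\hat f_k-f\|^2=B_k+Z_k,\qquad
B_k:=\|f-f_k\|^2=\sum_{j\ge k}\theta_j^2,\qquad
Z_k:=\|\hat f_k-f_k\|^2=\sum_{j<k}(\hat\theta_j-\theta_j)^2 .
$$

**Oracle optimality.** Lemma A.1 shows in both cases that
$$
\sum_{j<k}\varphi_j^2(x)\le 3\,(1+|x|^a)\sqrt k\qquad\text{for all }x\in A,\ k\ge1. \tag{2.1}
$$
Hence $\mathbb EZ_k\le3v_f\sqrt k/n$. As in [BJ] we therefore put
$$
\mathcal R_n^k(f):=\frac{B_k}{\|f\|^2}\vee\frac{\sqrt k}{n},
\qquad
\mathcal R_n^\circ(f):=\min_{k\ge1}\mathcal R_n^k(f),
$$
and call $\mathcal R_n^\circ(f)$ the oracle rate. The minimum is attained at some $k\le n^2$, since $\mathcal R_n^k(f)>1\ge\mathcal R_n^1(f)$ for larger $k$.

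**Minimax optimality.** For $L>0$ and a positive non-increasing sequence $\gamma=(\gamma_j)_{j\ge1}$, let $\mathbb D^{\gamma,L}$ be the set of densities in $L^2(A)$ with
$$
\sum_{j\ge1}\theta_j^2/\gamma_j\le L\qquad\text{and}\qquad\mathbb E|X_1|^{2a}\le L .
$$
The choice $\gamma_j=j^{-s}$ gives the Sobolev class $\mathbb D^{s,L}$. The benchmark on this class is the rate $n^{-2s/(2s+1)}$. For the corresponding lower bound see Theorem 2.3 of [BJ], a separate statement that we neither use nor reprove.

## 3 Data-driven aggregation

In this section $w$ is either of the weights in (1.1), and we assume
$$
\kappa\ge1,\qquad \Delta\ge70,\qquad 1\le M_n\le n^2. \tag{3.1}
$$
This covers the setting of [BJ]. They require $\Delta\ge84\mathfrak C$ for a constant $\mathfrak C\ge1$ attached to the basis. They take $M_n=n^2$ in case [H] and $M_n=\lfloor n^2(600\log n)^{-4}\rfloor$ in case [L]. The latter vanishes for small $n$, and all statements refer to those $n$ for which $M_n\ge1$, so that the estimator is defined.

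The first lemma holds for every sample and reduces the problem to one random variable,
$$
R:=\max_{1\le k\le M_n}\big(Z_k-\tfrac15\mathrm{pen}_k\big)_+ .
$$

**Lemma 3.1.** *For every $1\le m\le M_n$,*
$$
\|\hat f_w-f\|^2\le4B_m+3\,\mathrm{pen}_m+7R .
$$

**Risk bounds.** Bounding the mean of $R$ gives our main result.

**Theorem 3.2.** *Assume (3.1). There is an absolute constant $C$ such that, for every density $f$ with $\|f\|_\infty<\infty$ and $v_f<\infty$,*
$$
\mathbb E\|\hat f_w-f\|^2\le
\min_{1\le m\le M_n}\Big\{4\|f-f_m\|^2+\frac{3\Delta v_f\sqrt m}{n}\Big\}
+\frac{C\|f\|_\infty v_f}{n}. \tag{3.2}
$$

We record the two cases distinguished in [BJ] before turning to the proof.

**Corollary 3.3.** *Under the assumptions of Theorem 3.2 the following hold.*

**(p)** *If $f=f_K$ for some $K$, and $M_n\ge K$ for all $n\ge n_K$, then for every $n$*
$$
\mathbb E\|\hat f_w-f\|^2\le\big(4\|f\|^2n_K+3\Delta v_f\sqrt K+C\|f\|_\infty v_f\big)\,n^{-1}.
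$$

**(np)** *Whether or not the expansion of $f$ is finite,*
$$
\mathbb E\|\hat f_w-f\|^2\le3\Delta\,(\|f\|^2+v_f)\min_{1\le k\le M_n}\mathcal R_n^k(f)+C\|f\|_\infty v_f\,n^{-1}. \tag{3.3}
$$

*Proof of Corollary 3.3.* For (p) take $m=K\wedge M_n$ in (3.2). Then $B_m=0$ if $n\ge n_K$, and $B_m\le\|f\|^2\le\|f\|^2n_K/n$ otherwise. For (np) use $B_m\le\|f\|^2\mathcal R_n^m(f)$ and $\sqrt m/n\le\mathcal R_n^m(f)$. ∎

**Remark 3.4.** Corollary 3.3 contains Theorem 3.3 of [BJ] in full. That theorem assumes $\|f\|_\infty<\infty$ and $\mathbb E|X_1|^{2a}<\infty$, and the latter implies $v_f<\infty$. In case (p) it asserts a bound $C_f/n$, which we have because their $M_n$ tends to infinity. In case (np) it asserts, up to a numerical factor that absorbs $\Delta$, the bound
$$
(\|f\|^2+v_f)\rho_n+\Big([\|f\|_\infty^3\vee1]\,v_f+[\|f\|^2\vee1]\,\mathbb E|X_1|^{2a}\Big)n^{-1},
$$
where
$$
\rho_n:=\min_{1\le k\le M_n}\Big\{\mathcal R_n^k(f)\vee\exp\Big(-\frac{\mathfrak Cv_f\sqrt k}{1\vee400\|f\|_\infty}\Big)\Big\}.
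$$
This follows from (3.3), since $\min_{k\le M_n}\mathcal R_n^k(f)\le\rho_n$ and $\|f\|_\infty\le\|f\|_\infty^3\vee1$.

The corollary is stronger in two respects. First, $\rho_n$ is never of smaller order than $(\log n)/n$, whereas (3.3) gives the oracle rate whenever an oracle dimension is at most $M_n$. This is always so for $M_n=n^2$, a choice now allowed in case [L] too. Second, in case [L] every bounded density has $v_f\le2+2\|f\|_\infty$, so no moment condition remains. For instance, exponential densities are covered, although $\mathbb EX_1^{-1}=\infty$ for them.

*Proof of Theorem 3.2.* Put $\lambda:=\|f\|_\infty v_f$, so that $\|f\|^2\le\|f\|_\infty\le\lambda$. Since $\mathbb E\hat v=v_f$, by Lemma 3.1 it suffices to prove $n\,\mathbb ER\le C\lambda$.

*The diagonal.* Let $T$ be the set of those $t\in\{1,2,4,8,\dots\}$ with $t<2n$. For $t\in T$ define
$$
Y_i:=\sum_{j<t^2}\big(\varphi_j(X_i)-\theta_j\big)\varphi_j,\qquad
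g_{il}:=\langle Y_i,Y_l\rangle,\qquad
W_t:=\frac1n\sum_{i\ne l}g_{il},
$$
where we suppress the dependence of $Y_i$ and $g_{il}$ on $t$. By (2.1), $\|Y_i\|^2\le6(1+|X_i|^a)t+2\|f\|^2$. Therefore
$$
nZ_{t^2}=\frac1n\sum_{i=1}^n\|Y_i\|^2+W_t\le6\hat vt+2\lambda+W_t .
$$
Given $k\le M_n$, pick $t\in T$ with $\sqrt k\le t<2\sqrt k$. Then $Z_k\le Z_{t^2}$. Moreover $\frac n5\mathrm{pen}_k\ge7\hat vt\ge6\hat vt+t$, because $\Delta\ge70$ and $\hat v\ge1$. Thus $\hat v$ cancels:
$$
n\big(Z_k-\tfrac15\mathrm{pen}_k\big)\le2\lambda+W_t-t .
$$
We have $x\le y+x^4/y^3$ for all real $x$ and all $y>0$. Taking $x=W_t$ and $y=t+\lambda$ gives
$$
nR\le3\lambda+\sum_{t\in T}\frac{W_t^4}{(t+\lambda)^3}. \tag{3.4}
$$

*The off-diagonal terms.* Fix $t\in T$. The $Y_i$ are i.i.d. and centred. They satisfy $\|Y_i\|^2\le8t^2$ because $|\varphi_j|\le\sqrt2$, and $\mathbb E\|Y_i\|^2\le3v_ft$ by (2.1). For fixed $u\in S_{t^2}$ we also have $\mathbb E\langle u,Y_i\rangle^2=\operatorname{Var}u(X_i)\le\|f\|_\infty\|u\|^2$. Applying this conditionally on $Y_1$, with $u=Y_1$, and using $g_{12}^2\le64t^4$ for the last bound, we get
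$$
\mathbb Eg_{12}^2\le3\lambda t,\qquad
\mathbb Eg_{12}^2g_{13}^2\le8\lambda t^2\cdot3\lambda t,\qquad
\mathbb Eg_{12}^4\le64t^4\cdot3\lambda t .
$$
Lemma A.2 and $t<2n$ now yield
$$
\mathbb EW_t^4\le C\Big(\lambda^2t^2+\frac{\lambda^2t^3}{n}+\frac{\lambda t^5}{n^2}\Big)
\le C\Big(\lambda^2t^2+\frac{\lambda t^5}{n^2}\Big).
$$
Inserting this in (3.4) leaves three geometric sums:
$$
n\,\mathbb ER\le3\lambda+C\Big(\sum_{t\in T,\ t\le\lambda}t+\sum_{t\in T,\ t>\lambda}\frac{\lambda^2}{t}+\lambda\sum_{t\in T}\frac{t^2}{n^2}\Big)
\le3\lambda+C\Big(2\lambda+2\lambda+\frac{16}{3}\lambda\Big).
$$
This proves the theorem. ∎

**Maximal risk bounds.** The dependence of (3.2) on $f$ is explicit, so we may take suprema. The next corollary contains Theorems 3.6 and 3.8 of [BJ].

**Corollary 3.5.** *Assume (3.1).*

(i) *If $L\vee v_f\vee\|f\|_\infty^2\le Q$ for all $f\in\mathbb D^{\gamma,L}$, then*
$$
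\sup_{f\in\mathbb D^{\gamma,L}}\mathbb E\|\hat f_w-f\|^2\le4\Delta Q\min_{1\le m\le M_n}\Big[\gamma_m\vee\frac{\sqrt m}{n}\Big]+\frac{CQ^{3/2}}{n}.
$$

(ii) *Let $s>1$, and let $M_n$ be $n^2$ or as in [BJ]. Then, with a constant depending only on $s$, $L$ and $\Delta$,*
$$
\sup_{f\in\mathbb D^{s,L}}\mathbb E\|\hat f_w-f\|^2\le C_{s,L,\Delta}\,n^{-2s/(2s+1)} .
$$

*Proof of Corollary 3.5.* Part (i) follows from (3.2) and $B_m\le L\gamma_m$. On $\mathbb D^{s,L}$ we have $v_f\le1+\sqrt L$. By $|\theta_0|\le\sqrt2$ and the Cauchy–Schwarz inequality we also have
$$
\|f\|_\infty\le\sqrt2\sum_{j\ge0}|\theta_j|\le2+\Big(2L\sum_{j\ge1}j^{-s}\Big)^{1/2}.
$$
So (i) applies. Take $m=\lceil n^{2/(2s+1)}\rceil$ if this is at most $M_n$. For the finitely many other $n$ take $m=1$ and enlarge the constant. ∎

## Appendix

### A Preliminaries

With $H_j$ and $L_j$ the Hermite and Laguerre polynomials, the two orthonormal bases are
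$$
\text{[H]}\quad\varphi_j(x)=(2^jj!\sqrt\pi)^{-1/2}H_j(x)e^{-x^2/2},
\qquad
\text{[L]}\quad\varphi_j(x)=\sqrt2\,L_j(2x)e^{-x}.
$$
We use two classical facts (Olver et al. [2010], equations 18.14.8 and 18.14.9, and §18.8). The first is $|\varphi_j|\le\sqrt2$. The second is the differential equation
$$
-(p\varphi_j')'+q\varphi_j=(2j+1)\varphi_j, \tag{A.1}
$$
where $p(x)=1$, $q(x)=x^2$ in case [H], and $p(x)=q(x)=x$ in case [L].

**Lemma A.1.** *For $x\in A$ and $k\ge1$ we have $\sum_{j<k}\varphi_j^2(x)\le\sqrt{8k/p(x)}$. In particular (2.1) holds.*

*Proof of Lemma A.1.* This is the usual one-dimensional Sobolev argument. Let $u\in S_k$. Integration by parts has no boundary terms here, so (A.1) gives
$$
\int_Ap\,u'^2\le\int_A(p\,u'^2+q\,u^2)=\sum_{j<k}(2j+1)\langle u,\varphi_j\rangle^2\le2k\|u\|^2 .
$$
Since $p$ is non-decreasing,
$$
u(x)^2=-2\int_x^\infty uu'\le2\|u\|\Big(\frac1{p(x)}\int_Ap\,u'^2\Big)^{1/2}\le\sqrt{8k/p(x)}\;\|u\|^2 .
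$$
Apply this to $u=\sum_{j<k}\varphi_j(x)\varphi_j$, for which $u(x)=\|u\|^2=\sum_{j<k}\varphi_j^2(x)$. Finally, $\sqrt8\le3$ and $p(x)^{-1/2}\le1+|x|^a$ in both cases. ∎

**Lemma A.2.** *Let $Y_1,Y_2,\dots$ be i.i.d., bounded and centred vectors in a Euclidean space, and put $g_{il}:=\langle Y_i,Y_l\rangle$. Then*
$$
\mathbb E\Big(\sum_{1\le i\ne l\le n}g_{il}\Big)^4\le C\Big(n^4(\mathbb Eg_{12}^2)^2+n^3\,\mathbb Eg_{12}^2g_{13}^2+n^2\,\mathbb Eg_{12}^4\Big).
$$

*Proof of Lemma A.2.* Expand the fourth power. A product in which some index $i$ occurs exactly once is linear in $Y_i$ and has mean zero. Every other product involves $r\in\{2,3,4\}$ distinct indices, and for each $r$ there are at most $r^8n^r$ such products. Up to relabelling they are
$$
\begin{aligned}
r=2:&\quad g_{12}^4,\\
r=3:&\quad (g_{12}g_{13})^2\quad\text{or}\quad(g_{12}g_{13})(g_{21}g_{23}),\\
r=4:&\quad (g_{12}g_{34})^2\quad\text{or}\quad(g_{12}g_{34})(g_{23}g_{41}).
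\end{aligned}
$$
In each of the last two lines the bracketed factors have the same law. By the Cauchy–Schwarz inequality, the mean of the second product is therefore at most that of the first. Independence gives $\mathbb E(g_{12}g_{34})^2=(\mathbb Eg_{12}^2)^2$. ∎

### B Proofs of Section 3

*Proof of Lemma 3.1.* Fix $m$ and put $D_k:=\|\hat f_m\|^2-\|\hat f_k\|^2$.

If $k\le m$, summing $\theta_j^2\le2\hat\theta_j^2+2(\hat\theta_j-\theta_j)^2$ over $k\le j<m$ gives $B_k\le2D_k+B_m+2Z_m$. If $k>m$, summing $\hat\theta_j^2\le2\theta_j^2+2(\hat\theta_j-\theta_j)^2$ over $m\le j<k$ gives $-D_k\le2(B_m-B_k)+2Z_k$, and hence $B_k\le4B_k\le2D_k+4B_m+4Z_k$. In either case, adding $Z_k$ yields
$$
\|\hat f_k-f\|^2\le2D_k+4B_m+2Z_m+5Z_k . \tag{B.1}
$$

The only property of the weights that we need is
$$
\sum_kw_kx_k\le0,\qquad\text{where}\quad
x_k:=\Upsilon_k-\Upsilon_m-\tfrac12\mathrm{pen}_k=D_k+\tfrac12\mathrm{pen}_k-\mathrm{pen}_m . \tag{B.2}
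$$
For model selection weights it holds because $\Upsilon_{\hat k}\le\Upsilon_m$. Bayesian weights satisfy $w_k\le e^{-\kappa n(\Upsilon_k-\Upsilon_m)}$. Using $1+y\le e^y$ and $\kappa n\,\mathrm{pen}_k/2\ge2\sqrt k$, we obtain
$$
1+\kappa n\sum_kw_kx_k\le\sum_kw_ke^{\kappa nx_k}\le\sum_ke^{-\kappa n\,\mathrm{pen}_k/2}\le\int_0^\infty e^{-2\sqrt y}\,dy=\frac12,
$$
so (B.2) holds for them too.

By convexity, (B.1) and (B.2),
$$
\|\hat f_w-f\|^2\le\sum_kw_k\|\hat f_k-f\|^2\le4B_m+2\,\mathrm{pen}_m+2Z_m+\sum_kw_k(5Z_k-\mathrm{pen}_k).
$$
The last sum is at most $5R$, and $2Z_m\le\mathrm{pen}_m+2R$. ∎
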